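\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathbf M}
\newcommand{\en}{\mathcal E}
\newcommand{\cn}{\mathcal N}
\newcommand{\cz}{\mathcal Z}
\newcommand{\ck}{\mathcal K}
\newcommand{\hel}{\mathsf H}
\newcommand{\1}{\mathbf 1}
\allowdisplaybreaks

\begin{document}
\title[Uniqueness of finite energy solutions]{Maximal inequalities and path-by-path uniqueness of finite energy solutions}
\author{Claude}
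\date{Autonomous unpublished manuscript}

\begin{abstract}
For a Brownian motion $W$ in $\R^d$ and an arbitrary Borel vector field $b$, we show that for almost every path of $W$, two solutions of
$$dX_t=b(t,X_t)\,dt+dW_t,\qquad \int|b(t,X_t)|^2\,dt<\infty,$$
which meet at one time are identical. The solutions need not be adapted, and the exceptional set does not depend on the initial time or position. The exponent $2$ cannot be lowered. The result follows from a maximal inequality for the logarithm of the distance between two solutions, normalized by their energy, with a constant depending only on $d$. As an application, we extend Davie's theorem to drifts in the critical space $L^2_tL^\infty_x$, for which all solutions have finite energy, and obtain a flow of homeomorphisms.
\end{abstract}
\maketitle

\section{Introduction and main results}

The theorems of Zvonkin \cite{Zvo} and Veretennikov \cite{Ver} on strong solutions, and Davie's theorem \cite{Dav} on uniqueness for individual Brownian paths, are the basic examples of regularization by noise. Their extensions usually begin by placing the drift in a function space, chosen so that certain martingale estimates close. L\^e \cite{Le} asks whether martingales are the right tool in this subject, given the technical conditions they bring, and proves self-normalized maximal inequalities for general adapted processes as a first substitute. In Davie's problem even adaptedness is missing. We prove here a self-normalized maximal inequality for the solutions themselves, adapted or not, in which the weight is their energy. It shows that uniqueness among solutions of finite energy requires no condition on the drift.

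Let $W$ be the canonical Brownian motion in $\R^d$, $d<\infty$, on the completed Wiener space $(\Omega,\PP)$ over $[0,1]$. Let $b:[0,1]\times\R^d\to\R^d$ be Borel. Given $\omega\in\Omega$, a \emph{solution} on $[s,t]\subset[0,1]$ is a continuous path $X$ such that $b(\cdot,X_\cdot)$ is integrable and
\begin{equation}\label{eq}
X_r=X_s+\int_s^rb(u,X_u)\,du+W_r(\omega)-W_s(\omega),\qquad r\in[s,t].
\end{equation}
Its \emph{energy} is $\en_{s,t}(X)=\int_s^t|b(r,X_r)|^2dr$. For two solutions we put $\en_{s,t}(X,Y)=\en_{s,t}(X)+\en_{s,t}(Y)$. The letter $C$, with or without a subscript, denotes constants which depend only on $d$.

\begin{theorem}\label{thm.unique}
For every Borel $b$ there is an event of probability one on which the following hold for all intervals $[s,t]\subset[0,1]$.
\begin{enumerate}
\item Two solutions of finite energy on $[s,t]$ which agree at one time agree on $[s,t]$.
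\item For all $R,\Lambda>0$ there is $L=L(\omega,R,\Lambda)<\infty$ such that any two solutions on $[s,t]$ which are bounded by $R$ and have $\en_{s,t}(X,Y)\le\Lambda$ satisfy
\[
\max_{[s,t]}|X-Y|\le L\Big(\min_{[s,t]}|X-Y|\Big)^{\alpha},\qquad\alpha=2^{-1-C\Lambda}.
\]
\end{enumerate}
\end{theorem}

The theorem does not assert existence, and it says nothing about solutions of infinite energy. Some restriction on the solutions is needed, as an example of a familiar kind shows. Take $d=1$, $a(t)=\sqrt t\log(e^2/t)$ and $b(t,x)=a'(t)\operatorname{sgn}x$. By the law of the iterated logarithm, $W+a$ and $W-a$ are both solutions from $0$ on a short random interval. Since $a'\in L^q$ for every $q<2$, the exponent in the energy cannot be lowered.

Theorem \ref{thm.unique} is deduced from the following maximal inequality.

\begin{theorem}\label{thm.max}
For every Borel $b$ and every integer $n\ge1$,
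\begin{equation}\label{est.max}
\PP\left(\sup\frac1{1+n\,\en_{s,t}(X,Y)}\left|\log\frac{2^{-n}+|X_t-Y_t|}{2^{-n}+|X_s-Y_s|}\right|>C_*\right)\le2^{-n}.
\end{equation}
The supremum is taken over all $[s,t]\subset[0,1]$ and all solutions $X,Y$ on $[s,t]$ which have finite energy and are bounded by $2^n$.
\end{theorem}

The event in \eqref{est.max} is the projection of a Borel set. It is therefore measurable, and on it the paths $X,Y$ can be selected as measurable functions of $\omega$ \cite[Theorems 21.10 and 18.1]{Kec}. We use these two facts for all events of this form.

The selected paths may depend on the future of $W$, and the proof measures this dependence by counting. We follow a solution within distance of order $2^{-j}$ by a solution of a smooth equation, restarted from a lattice point whenever it strays. A list of $N$ restarts takes $O(jN)$ bits to describe. This bounds the Fisher information of the approximations in the direction of the noise. In turn, the Fisher information controls the rate at which the approximations stray, and hence $N$. The second bound involves only the square root of the information, so the two bounds close.

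The proofs are given in Section \ref{sec.proofs}. In Section \ref{sec.appl} we show that an almost surely existing finite energy solution from a fixed point is a strong solution. We also show that \eqref{eq} is well posed from all initial data at once when $b\in L^2_tL^\infty_x$.

\textit{Relation to previous works.}
Davie \cite{Dav} proved path-by-path uniqueness for bounded $b$, by an argument which also produces a log-Lipschitz estimate.Shaposhnikov \cite{Sha} gave a proof by comparison with a H\"older continuous flow. Anzeletti, L\^e and Ling \cite{ALL} reached the Krylov--R\"ockner class $L^q_tL^p_x$, $d/p+2/q<1$ \cite{KR}. Results for other driving signals can be found in \cite{CG,BLM,HL}. In their settings these works also prove existence, and they do not restrict the energy, so Theorem \ref{thm.unique} does not replace them. On the critical line $d/p+2/q=1$, Beck, Flandoli, Gubinelli and Maurelli \cite{BFGM} proved uniqueness of flows, and strong uniqueness for diffuse initial laws. To our knowledge, path-by-path uniqueness was not previously known either for general Borel drifts in the finite energy class, or from all initial data in $L^2_tL^\infty_x$. In the negative direction, pathwise uniqueness does not imply path-by-path uniqueness in general \cite{SW}, and it can fail for drifts of any negative H\"older regularity \cite{HR}.

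The self-normalized form of \eqref{est.max} is suggested by \cite{Le}, although the inequalities there, which need adaptedness, are not used. Several ingredients have well-known ancestors. Bounds on Fisher information by the relative entropy of a path law go back to Donsker and Varadhan \cite{DV} and F\"ollmer \cite{Fol}. Bedrossian, Blumenthal and Punshon-Smith \cite{BBP} relate Lyapunov exponents to a degenerate Fisher information. The logarithmic distance is that of Crippa and De Lellis \cite{CD}. The smoothing of $b$ relative to the law of a solution is as in \cite[Section 8.1]{AGS}. The summation over descriptions is the usual argument with Kraft's inequality.

\section{Proofs of main results}\label{sec.proofs}

We fix an interval $[s,t]\subset[0,1]$ and put $A=4d+14$. The probability space is enlarged, without change of notation, to carry the auxiliary random variables below. A Borel field $\beta:[s,t]\times\R^d\to\R^d$ is called \emph{regular} if it is smooth in space and $\int_s^t\|\nabla^l\beta(r,\cdot)\|_\infty^2dr<\infty$ for all $l\ge0$.

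\begin{definition}
For an integer $j\ge1$ let
\[
\mathbb T_j=(s+2^{-Aj}\Z)\cap[s,t),\qquad
\mathbb L_j=\{y\in d^{-1}2^{-j}\Z^d:|y|\le2^{j+1}\}.
\]
A \emph{code} of level $j$ is a map $c$ into $\mathbb L_j$, defined on a subset of $\mathbb T_j$ which contains $s$. The size of this subset is denoted by $|c|$. Let $(\xi_r)_{r\in\mathbb T_j}$ be independent, uniform in the unit ball and independent of $W$. Given a regular field $\beta$, let $Z^c$ be the right-continuous process which is restarted at $c(r)+2^{-j-1}\xi_r$ at each time $r$ in the domain of $c$, and otherwise follows
\[
dZ_r=\beta(r,Z_r)\,dr+dW_r.
\]
A \emph{coded process} of level $j$ with drift $\beta$ is a process $Z=Z^{\hat c}$, where $\hat c$ is an arbitrary random code. We put $N(Z)=|\hat c|$. Different coded processes use independent families $(\xi_r)$ and the same $W$.
\end{definition}

The code $\hat c$ may depend on the whole path of $W$ and on all the $\xi_r$. For an event $E$ of positive probability we write $\Q=\PP(\cdot\,|E)$, and for a process $U$,
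\[
\M[U]=\E_\Q\int_s^tU_r\,dr,\qquad\|U\|=\M[|U|^2]^{1/2}.
\]
Time arguments are often omitted. On $(\R^d)^m$ we use the diagonal gradient $D=\nabla_{z_1}+\dots+\nabla_{z_m}$.

\begin{lemma}\label{lem.fisher}
Let $Z=(Z^1,\dots,Z^m)$ consist of coded processes of levels at most $k$, with drifts $\beta_1,\dots,\beta_m$. Suppose that each of them is bounded by $2^{k+1}$ on $E$. Then $Z_r$ has a density $p_r$ under $\Q$, and
\begin{align*}
\mathcal I(Z)&:=\int_s^t\!\!\int|D\sqrt{p_r}|^2\,dz\,dr\\
&\le C\Big(k\sum_i\E_\Q N(Z^i)+\Big\|\sum_i\beta_i(Z^i)\Big\|^2+\log\frac1{\PP(E)}\Big).
\end{align*}
\end{lemma}

\begin{proof}
For fixed codes and a fixed path of $W$, the components of $Z_r$ are independent, and each is the image of a uniform variable under a diffeomorphism. There are finitely many codes, so $p_r$ exists.

Take $G\in C_c^\infty((s,t)\times\R^{md};\R^d)$ and put
\[
B(r,z)=\sum_i\beta_i(r,z_i),\qquad F=G-\tfrac12B,\qquad V=D\cdot G-2|F|^2.
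\]
Let $Z^{r,z}$ solve the system $dZ^i=\beta_i(Z^i)\,dr+dW$ from $z$ at time $r$, without restarts. We claim that for $r\le r'$ the operator
\[
T_{r,r'}f(z)=\E\Big[f(Z^{r,z}_{r'})\exp\int_r^{r'}V(v,Z^{r,z}_v)\,dv\Big]
\]
is a contraction of $L^2(\R^{md})$. Suppose first that the $\beta_i$ are also smooth in time, and let $f\in C_c^\infty$. Then $u=T_{r,r'}f$ decays rapidly in $z$ together with its derivatives, and
\[
-\partial_ru=\tfrac12D\cdot Du+\sum_i\beta_i(r,z_i)\cdot\nabla_{z_i}u+Vu.
\]
The first order term has divergence $D\cdot B$. Integration by parts gives
\begin{align*}
-\frac12\frac d{dr}\int u^2
&=\int\Big(-\frac12|Du|^2+(D\cdot F-2|F|^2)u^2\Big)\\
&=-\frac12\int|Du+2Fu|^2\le0.
\end{align*}
This proves the claim for such $\beta_i$. In general we mollify them in time and apply Fatou's lemma to $f\ge0$.

Now fix deterministic codes $c=(c_1,\dots,c_m)$ and put $|c|=\sum_i|c_i|$. Let $M_c$ be $\exp\int_s^tV(r,Z^c_r)\,dr$ if all components of $Z^c$ stay in the ball of radius $\varrho=2^{k+1}$, and $0$ otherwise. Consider the operator which restricts one coordinate to this ball and then replaces it by a uniform point of a ball of radius $2^{-j-1}$, $j\le k$. By the Cauchy--Schwarz inequality, its norm on $L^2$ is at most $(2^{j+1}\varrho)^{d/2}\le2^{2dk}$. The $L^2$ norm of the initial density, multiplied by that of the indicator of the final constraint, is at most $2^{2dkm}$. The Markov property and the claim therefore give
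\[
\E M_c\le2^{2dk|c|}.
\]
For each component there are at most $2^{CkN}$ codes of size $N$. Hence $\E\sum_ce^{-C_1k|c|}M_c\le1$ for a suitable $C_1$. We keep only the term of the random codes and apply Jensen's inequality under $\Q$:
\[
\M[V(Z)]\le C_1k\sum_i\E_\Q N(Z^i)+\log\frac1{\PP(E)}=:\Theta_0.
\]
With $\Theta=\Theta_0+\|B(Z)\|^2$, it follows that $\M[D\cdot G(Z)]\le4\|G(Z)\|^2+\Theta$. Optimizing over multiples of $G$, we get
\[
|\M[D\cdot G(Z)]|\le4\sqrt\Theta\,\|G(Z)\|.
\]
By the Riesz representation theorem, $Dp=qp$ in the sense of distributions, where $\int\!\!\int|q|^2p\le16\Theta$. The chain rule for $\sqrt{p+\varepsilon}$, with $\varepsilon\downarrow0$, gives $\mathcal I(Z)\le4\Theta$.
\end{proof}

We use this bound through the Hellinger distance of finite measures, $\hel(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Recall that $\hel$ is a metric, does not increase under measurable maps, and is lower semicontinuous for weak convergence. Moreover,
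\[
|\mu(\Phi)-\nu(\Phi)|\le\big(\|\Phi\|_{L^2(\mu)}+\|\Phi\|_{L^2(\nu)}\big)\hel(\mu,\nu).
\]
Call a process \emph{relative to $Z$} if it is bounded under $\Q$ and its value at time $r$ is a Borel function of the differences $Z^i_r-Z^1_r$. Fix such processes $w\ge0$ and $\psi\in\R^d$. For any process $U$ in $\R^d$, let $\mu_U$ be the image of the measure $w^2\,dr\,d\Q$ under $(r,U_r,\psi_r,w_r)$. Taking $\Phi=F\1_{w>0}/w$ above, we obtain
\begin{multline}\label{est.hel}
\big|\M\big[w\big(F(U,\psi)-F(U',\psi)\big)\big]\big|\\
\le\big(\|F(U,\psi)\|+\|F(U',\psi)\|\big)\,\hel(\mu_U,\mu_{U'})
\end{multline}
for every Borel $F(r,x,\psi)$ for which the two norms are finite. The point of \eqref{est.hel} is that $F$ is evaluated only along $U$ and $U'$, and not between them.

\begin{lemma}\label{lem.shift}
In the setting of Lemma \ref{lem.fisher}, let $U-Z^1$ and $U'-Z^1$ be relative to $Z$. If $w|U-U'|\le\theta$ under $\Q$, then $\hel(\mu_U,\mu_{U'})\le\theta\,\mathcal I(Z)^{1/2}$.
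\end{lemma}

\begin{proof}
Use the coordinates $x=z_1$ and $y=(z_i-z_1)_{i\ge2}$, in which $D=\nabla_x$. Write $U=Z^1+a(y)$ and $U'=Z^1+a'(y)$. Under $w^2dr\,d\Q$, the triple $(r,U,y)$ has density $w(y)^2p_r(x-a(y),y)$, and similarly for $U'$. For fixed $(r,y)$, apply
\[
\|f(\cdot-a)-f(\cdot-a')\|_{L^2}\le|a-a'|\,\|\nabla f\|_{L^2}
\]
to $f=\sqrt{p_r(\cdot,y)}$. Square, multiply by $w(y)^2$ and integrate in $(r,y)$. Finally, $\mu_U$ and $\mu_{U'}$ are the images of these two measures under the same map.
\end{proof}

The main step is the next proposition. We write $\ell_n(x)=\frac12\log(4^{-n}+|x|^2)$.

\begin{proposition}\label{prop}
Let $n\ge1$ and let $E\subset\Omega$ satisfy $\PP(E)\ge2^{-6n}$. Let $X,Y$ be measurable functions of $\omega$ which on $E$ are solutions on $[s,t]$, are bounded by $2^n$, and satisfy $\en_{s,t}(X,Y)\le1/n$. Then
\[
\big|\E_\Q\big[\ell_n(X_t-Y_t)-\ell_n(X_s-Y_s)\big]\big|\le C_0.
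\]
\end{proposition}

\begin{proof}
\emph{Step 1. Smooth drifts.} Let $K$ be the probability density on $\R^d$ proportional to $(1+|x|^2)^{-(d+3)/2}$. It has a finite second moment, its derivatives are bounded by multiples of $K$, and
\begin{equation}\label{est.K}
K(x)\le(1+|x-x'|)^{d+3}K(x').
\end{equation}
Put $e(r)=\E_\Q|b(r,X_r)|^2$, so that $\int_s^te\le1/n$. For $j\ge n$ define
\[
\beta_j(r,z)=\frac{\E_\Q[b(r,X_r)K(2^j(z-X_r))]}{\E_\Q K(2^j(z-X_r))},
\]
and define $\kappa_j$ in the same way with $|b|^2$ in place of $b$. Both are set to zero where $e(r)=\infty$. Since $|X|\le2^n\le2^j$, Jensen's inequality and \eqref{est.K} give
\begin{equation}\label{est.beta}
|\beta_j(r,z)|^2\le\kappa_j(r,z)\le2^{4(d+3)j}e(r).
\end{equation}
In the same way, each spatial derivative of $\beta_j$ is bounded by a multiple of $\sqrt{e(r)}$. Thus $\beta_j$ is regular.

Let $\zeta$ have density $K$ and be independent of everything else. We write $\E_\zeta$ for the average over $\zeta$ alone. By construction, $\beta_j(r,X_r+2^{-j}\zeta)$ is the conditional expectation of $b(r,X_r)$ given $X_r+2^{-j}\zeta$. Likewise $\kappa_j$ gives that of $|b(r,X_r)|^2$. By \eqref{est.K}, the values of $\kappa_j(r,\cdot)$ at points within distance $5\cdot2^{-j}$ are comparable. Hence $\kappa_j(U)\le C\,\E_\zeta\kappa_j(X+2^{-j}\zeta)$ whenever $|U-X|\le4\cdot2^{-j}$, and for such processes $U$,
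\begin{equation}\label{est.energy}
\|\beta_j(U)\|^2+\E_\zeta\|\beta_j(X+2^{-j}\zeta)\|^2\le C/n.
\end{equation}

\emph{Step 2. Approximations.} On $E$ we define a coded process $X^j$ of level $j$ with drift $\beta_j$ as follows. It is restarted at time $s$, and at each later $r\in\mathbb T_j$ at which $|X^j_{r-}-X_r|\ge2\cdot2^{-j}$. The point of $\mathbb L_j$ used is one nearest to $X_r$, so that $|X^j_r-X_r|\le2^{-j}$ after a restart. Outside $E$ we use any fixed code. Between restarts,
\begin{equation}\label{eq.diff}
\frac d{dr}(X^j-X)=\beta_j(X^j)-b(X).
\end{equation}
By \eqref{est.beta} and the choice of $A$, each term on the right contributes at most $2^{-j}$ during a time $2^{-Aj}$. Therefore
\begin{equation}\label{est.close}
|X^j-X|\le4\cdot2^{-j}\quad\text{on }[s,t].
\end{equation}
We construct $Y^j$ from $Y$ in the same way, with drifts defined from the law of $Y$. Put
\[
N_j=\E_\Q[N(X^j)+N(Y^j)],\qquad\cn=\sup_{j\ge n}2^{n-j}N_j.
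\]
Between consecutive restarts the distance grows by at least $2^{-j}$. So \eqref{eq.diff} and \eqref{est.energy} give $N_j\le C2^j$, and $2\le\cn<\infty$. Our aim is to bound $\cn$ independently of $n$.

Let $\cz_k$ be the family $(X^j,Y^j)_{n\le j\le k}$. Its members are bounded by $2^{k+1}$ on $E$. Lemma \ref{lem.fisher}, \eqref{est.energy} and the inequality $k\le n(k-n+1)$ yield
\begin{equation}\label{est.I}
\begin{gathered}
\mathcal I(\cz_k)\le C\big(k2^{k-n}\cn+(k-n+1)^2+n\big)\le C\Gamma_k^2,\\
\text{where}\quad\Gamma_k=3^{(k-n)/2}\sqrt{n\cn}.
\end{gathered}
\end{equation}

\emph{Step 3. Passage to the solutions.} Let $w,\psi$ be relative to $\cz_k$, let each of $U,U'$ be $X$, $Y$ or a member of $\cz_k$, and let $a\in\R^d$. We claim that
\begin{equation}\label{est.move}
w\big(|U-U'|+|a|+2^{-k}\big)\le\theta
\quad\Longrightarrow\quad
\hel(\mu_{U+a},\mu_{U'})\le C\theta\Gamma_k.
\end{equation}
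Indeed, for $j\ge k$ we have $w|X^{j+1}-X^j|\le6\theta2^{k-j}$. Lemma \ref{lem.shift} for the family $\cz_{j+1}$ gives
\[
\hel(\mu_{X^j+a},\mu_{X^{j+1}+a})\le C\theta\,2^{k-j}\Gamma_{j+1}
\le C\theta\,(\sqrt3/2)^{j-k}\Gamma_k.
\]
Since $\mu_{X^j+a}\to\mu_{X+a}$ weakly, summation shows that $\hel(\mu_{X^k+a},\mu_{X+a})\le C\theta\Gamma_k$. The same holds for $Y$, and with $0$ in place of $a$. We may thus replace $X,Y$ by $X^k,Y^k$ in the conclusion of \eqref{est.move}. It then follows from Lemma \ref{lem.shift} and \eqref{est.close}.

\emph{Step 4. Counting the restarts.} Between consecutive restarts, $|X^j-X|^2$ increases by at least $3\cdot4^{-j}$. After the last restart it decreases by at most $4^{-j}$. By \eqref{eq.diff},
\begin{equation}\label{est.count}
3\,\E_\Q N(X^j)-4\le2\cdot4^j\,\M\big[(X^j-X)\cdot(\beta_j(X^j)-b(X))\big].
\end{equation}
We expand
\[
X^j-X=12\sum_{k>j}2^{-k}\psi_k,\qquad\psi_k=\frac{2^k}{12}(X^{k-1}-X^k).
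\]
Here $\psi_k$ is relative to $\cz_k$ and $|\psi_k|\le1$. We will show that for $k>j$,
\begin{equation}\label{est.term}
\big|\M\big[\psi_k\cdot(\beta_j(X^j)-b(X))\big]\big|\le C\,2^{-j}\Gamma_k/\sqrt n.
\end{equation}
Take $w=1$ and $\psi=\psi_k$. For a fixed value of $\zeta$ put $a=2^{-j}\zeta$. By \eqref{est.hel} and \eqref{est.move},
\begin{multline*}
\big|\M\big[\psi\cdot(\beta_j(X^j)-\beta_j(X+a))\big]\big|\\
\le C2^{-j}(1+|\zeta|)\,\Gamma_k\big(\|\beta_j(X^j)\|+\|\beta_j(X+a)\|\big).
\end{multline*}
By \eqref{est.energy}, the average of this over $\zeta$ is at most $C2^{-j}\Gamma_k/\sqrt n$.

It remains to compare $\beta_j(X+a)$ with $b(X)$. Choose a Borel function $g$ with $|g|\le1$ such that $g(r,X_r)=\E_\Q[\psi_r|X_r]$ for almost every $r$. When $\zeta$ is averaged out, $\beta_j(X+a)-b(X)$ is orthogonal to all bounded functions of $(r,X_r+a)$. Hence
\begin{multline}\label{id.orth}
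\E_\zeta\M\big[\psi\cdot(\beta_j(X+a)-b(X))\big]\\
=\E_\zeta\M\big[(g(X)-g(X+a))\cdot(\beta_j(X+a)-b(X))\big].
\end{multline}
To estimate $\delta_a=\|g(X)-g(X+a)\|$ for fixed $a$, consider
\[
F(r,x,\psi)=(\psi-g(r,x))\cdot(g(r,x-a)-g(r,x)).
\]
Conditioning on $X_r$ gives $\M[F(X,\psi)]=0$ and $\M[F(X+a,\psi)]=\delta_a^2$. Also $\|F(X,\psi)\|\le2\delta_{-a}$ and $\|F(X+a,\psi)\|\le2\delta_a$. So \eqref{est.hel} and \eqref{est.move} give
\[
\delta_a^2\le C(\delta_a+\delta_{-a})(|a|+2^{-k})\Gamma_k.
\]
Adding the same inequality for $-a$, we find $\delta_a\le C2^{-j}(1+|\zeta|)\Gamma_k$. By the Cauchy--Schwarz inequality and \eqref{est.energy}, the modulus of \eqref{id.orth} is at most $C2^{-j}\Gamma_k/\sqrt n$. This proves \eqref{est.term}.

We insert \eqref{est.term} into \eqref{est.count} and argue in the same way for $Y$. The result is
\[
N_j\le C+C\sqrt\cn\sum_{k>j}2^{j-k}3^{(k-n)/2}\le C+C\,3^{(j-n)/2}\sqrt\cn.
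\]
Multiplying by $2^{n-j}$ gives $\cn\le C+C\sqrt\cn$. Since $\cn$ is finite, we conclude that $\cn\le C$.

\emph{Step 5. The distance between the solutions.} Put $\Delta=X-Y$, $\Delta^k=X^k-Y^k$ and $\phi(x)=2^{-n}+|x|$. By \eqref{est.close}, $|\Delta^k-\Delta|\le8\cdot2^{-k}$. Hence $\nabla\ell_n(\Delta)=\sum_{k\ge n}\chi_k$, where
\[
\chi_n=\nabla\ell_n(\Delta^n),\qquad
\chi_k=\nabla\ell_n(\Delta^k)-\nabla\ell_n(\Delta^{k-1})\quad(k>n).
\]
We have $|\nabla\ell_n|\le C/\phi$ and $|\nabla^2\ell_n|\le C/\phi^2$. Moreover, $\phi$ is comparable to $\phi(\Delta)$ within distance $8\cdot2^{-n}$ of $\Delta$. Therefore
\[
|\chi_k|\le C2^{n-k}/\phi(\Delta).
\]
Take $w=|\chi_k|$ and $\psi=\chi_k/|\chi_k|$, with $0/0=0$. These are relative to $\cz_k$, and \eqref{est.move} applies to $U=X$, $U'=Y$, $a=0$ with $\theta=C2^{n-k}$. By \eqref{est.hel} with $F=\psi\cdot b(r,x)$,
\[
\big|\M[\chi_k\cdot(b(X)-b(Y))]\big|\le C\,2^{n-k}\Gamma_k/\sqrt n\le C(\sqrt3/2)^{k-n}.
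\]
Summing over $k$ finishes the proof, because
\[
\E_\Q[\ell_n(\Delta_t)-\ell_n(\Delta_s)]=\M[\nabla\ell_n(\Delta)\cdot(b(X)-b(Y))].\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm.max}]
For $s<t$ in $4^{-n}\Z\cap[0,1]$, let $E^\pm_{s,t}$ be the event that there are solutions $X,Y$ on $[s,t]$, bounded by $2^n$, such that $\Delta=X-Y$ satisfies
\[
\en_{s,t}(X,Y)\le1/n\quad\text{and}\quad\pm\big(\ell_n(\Delta_t)-\ell_n(\Delta_s)\big)>C_0.
\]
If $\PP(E^\pm_{s,t})\ge2^{-6n}$, a measurable selection of $X,Y$ would contradict Proposition \ref{prop}. There are at most $2\cdot16^n$ such events, so their union has probability at most $2^{-n}$. Fix $\omega$ outside this union.

Let $X,Y$ be solutions on an arbitrary interval $[s,t]$, bounded by $2^n$. Suppose first that $\en_{s,t}(X,Y)\le1/n$. After removing at most two end pieces of length at most $4^{-n}$, we are left with a grid interval or with nothing. On each end piece $\Delta$ moves by at most $2\cdot2^{-n}$, while $|\nabla\ell_n|\le2^{n-1}$. Thus $|\ell_n(\Delta_t)-\ell_n(\Delta_s)|\le C_0+2$.

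For general finite energy, cut $[s,t]$ into at most $1+n\,\en_{s,t}(X,Y)$ intervals of joint energy at most $1/n$ and add the estimates. Since $0\le\log(2^{-n}+|x|)-\ell_n(x)\le1$, we obtain \eqref{est.max} with $C_*=C_0+3$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm.unique}]
It suffices to prove (2), which contains (1). By the Borel--Cantelli lemma, almost surely the supremum in \eqref{est.max} is at most $C_*$ for all large $n$. Fix such an $\omega$. Given $R$, choose $n_0$ such that this bound holds for all $n\ge n_0$ and $2^{n_0}\ge R$.

Put $\eta=(\log2)/(2C_*)$. Let $X,Y$ be solutions bounded by $R$ on an interval where their joint energy is at most $\eta$. For any two times $r,r'$ in it, in either order,
\[
|\Delta_{r'}|\le e^{C_*}2^{n/2}\big(2^{-n}+|\Delta_r|\big),\qquad n\ge n_0.
\]
If $\Delta_r=0$, let $n\to\infty$. If $0<|\Delta_r|\le2^{-n_0}$, choose $n$ with $2^{-n-1}<|\Delta_r|\le2^{-n}$. Otherwise use $|\Delta_{r'}|\le2R$. In all cases $|\Delta_{r'}|\le L_0|\Delta_r|^{1/2}$, where $L_0$ depends only on $d$, $R$ and $n_0$.

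An interval of joint energy at most $\Lambda$ is a union of at most $1+\Lambda/\eta$ such intervals. Iterating the last estimate and using $|\Delta|\le2R$ gives (2).
\end{proof}

\section{Strong solutions and flows}\label{sec.appl}

We first explain how Theorem \ref{thm.unique} turns existence for individual paths into strong existence.

\begin{corollary}
Fix $x\in\R^d$. Suppose that for almost every $\omega$ there is a solution on $[0,1]$ which starts from $x$ and has finite energy. Then it is almost surely the only such solution, and it is adapted to the completed filtration of $W$. The hypothesis holds whenever there is a weak solution from $x$ whose energy is almost surely finite, and in particular when
\[
\E\exp\Big(\frac12\int_0^1|b(r,x+W_r)|^2dr\Big)<\infty.
\]
\end{corollary}

\begin{proof}
For each $t$, select a finite energy solution on $[0,t]$ from $x$ as a measurable function of $W|_{[0,t]}$. By Theorem \ref{thm.unique} it agrees almost surely with the restriction of every finite energy solution on $[0,1]$ from $x$. This proves uniqueness and adaptedness. If a weak solution of finite energy exists, the set of driving paths which admit a finite energy solution has full Wiener measure. The last statement follows from the theorems of Novikov and Girsanov.
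\end{proof}

For drifts in $L^2_tL^\infty_x$ the restriction on the energy is automatic. This space is invariant under Brownian scaling. By the example in the introduction, it cannot be replaced by $L^q_tL^\infty_x$ with $q<2$.

\begin{theorem}\label{thm.flow}
Let $b$ be Borel and satisfy $|b(r,x)|\le\lambda(r)$ for all $(r,x)$, where $\lambda\in L^2([0,1])$. Then almost surely, for every $(s,x)\in[0,1]\times\R^d$ there is exactly one solution $t\mapsto\varphi_{s,t}(x)$ on $[0,1]$ with value $x$ at time $s$. The maps $\varphi_{s,t}$ are homeomorphisms of $\R^d$ and satisfy $\varphi_{t,u}\circ\varphi_{s,t}=\varphi_{s,u}$. They are locally H\"older continuous, uniformly in $s,t$, with an exponent depending only on $d$ and $\|\lambda\|_{L^2}$.
\end{theorem}

Existence rests on an occupation lemma of the type used in \cite{Dav,Sha}. For $R\in\mathbb N$, let $\ck_R$ be the set of absolutely continuous $h:[0,1]\to\R^d$ with $|h|\le R$ and $|\dot h|\le\lambda$. It is convex and compact in the uniform norm.

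\begin{lemma}\label{lem.occ}
Let $g_i:[0,1]\times\R^d\to[0,1]$ be Borel and converge to $0$ in $L^1_{\mathrm{loc}}$. Then $\sup_{h\in\ck_R}\int_0^1g_i(r,W_r+h_r)\,dr\to0$ in probability.
\end{lemma}

\begin{proof}
Suppose not. Then there are $\eta>0$ and $n$ with $2^n\ge\|\lambda\|_{L^2}$ such that the following holds for infinitely many $i$. On an event $E$ of probability at least $\eta$, we can select $X=W+h$ with $h\in\ck_R$, $|X|\le2^n$ and $\int_0^1g_i(r,X_r)\,dr\ge\eta$.

For $j\ge n$, construct $X^j$ as in Step 2 above, but with drift zero. Then \eqref{est.close} holds and $N(X^j)\le1+2^{j+n}$. Apply Lemmas \ref{lem.fisher} and \ref{lem.shift} to the pair $(X^j,X^{j+1})$, with $w=1$ and $\psi=0$. They bound $\hel(\mu_{X^j},\mu_{X^{j+1}})$ by a multiple of $\sqrt j\,2^{-j/2}$, uniformly in $i$. Hence there is $j$, independent of $i$, with $\hel(\mu_{X^j},\mu_X)\le\eta/4$. By \eqref{est.hel}, $\M[g_i(X^j)]\ge\eta/2$.

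On the other hand, there are finitely many codes of level $j$, and each gives a process whose marginal densities are at most $C2^{jd}$. So under $\Q$ the density of $X^j_r$ is bounded uniformly in $i$ and $r$, and it is supported in a fixed ball. Thus $\M[g_i(X^j)]\to0$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm.flow}]
Let $b_i$ be mollifications of $b$ in space, and put $g_i=|b-b_i|/(2\lambda)$, with $0/0=0$. For any path $X$,
\[
\int_0^1|b-b_i|(r,X_r)\,dr\le2\|\lambda\|_{L^2}\Big(\int_0^1g_i(r,X_r)\,dr\Big)^{1/2}.
\]
By Lemma \ref{lem.occ} and a diagonal argument, along a subsequence the left side tends to zero uniformly over $X\in W+\ck_R$, almost surely for all $R$. Hence almost surely the map $h\mapsto b(\cdot,W_\cdot+h_\cdot)$ is continuous from each $\ck_R$ to $L^1([0,1])$.

Given $(s,x)$, take $R\ge|x|+\|W\|_\infty+\|\lambda\|_{L^1}$. Then
\[
h\mapsto x-W_s+\int_s^{\cdot}b(r,W_r+h_r)\,dr
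\]
maps $\ck_R$ continuously into itself. By Schauder's theorem it has a fixed point $h$, and $W+h$ is a solution through $(s,x)$.

Every solution has energy at most $\|\lambda\|_{L^2}^2$. So part (1) of Theorem \ref{thm.unique} gives uniqueness, and hence the flow identity and $\varphi_{s,t}^{-1}=\varphi_{t,s}$. Part (2) gives the H\"older continuity.
\end{proof}

\end{document}
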